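# Private Allocation of Public Goods with Nearly Optimal Core Error

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately a differentially private mechanism can compute a core allocation of divisible public goods. There are $n$ agents with linear utilities and $m$ goods, at most $k$ of which fit in the capacity together. For the core in which a coalition's utilities are scaled by its share of the population, we give an $(\epsilon,\delta)$-private polynomial-time mechanism, for $\epsilon\le1$. Its output is always feasible. With high probability its additive error, relative to each agent's best utility, is
$$\tilde O\Big(\min\Big\{\frac{m}{\epsilon n},\sqrt{\frac{k}{\epsilon n}}\Big\}\Big).$$
The second bound depends only logarithmically on $m$, whereas earlier bounds grow polynomially. The rate is optimal up to logarithmic factors when the error is below a small constant, sizes are equal, $m/k$ exceeds an absolute constant, and $\delta\le\epsilon/128$. For the core in which a coalition receives a share of the capacity, we give an exponential-time mechanism with pure privacy. For equal sizes and sufficiently many goods, it needs the optimal number of agents up to a constant factor.

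## 1 Introduction

A city dividing its budget and a server filling a shared cache face the same problem. Every funded good benefits all agents, and the agents disagree about which goods matter. The core asks that no coalition can do better with its proportional share. Differential privacy protects the agents' reports and also limits what an agent can gain by misreporting [9].

Kananian [1] combined these goals by maximizing Nash welfare with a noisy version of ADMM. That algorithm is private ([1, Theorem 11]), but its convergence bound has a noise term proportional to $m^2/n$ ([1, Theorem 14]), and its output may exceed the capacity ([1, Theorem 15]). The later mechanism of Kananian, Sujanani and Zahedi [2] and the earlier one of Fain, Goel and Munagala [3] are also designed for $n$ much larger than $m$. A cache, however, can have many more files than users.

An example shows what privacy must cost. Two large parties of equal size each want a different library to receive the whole book budget, and neither cares which titles are bought. An $O(\alpha)$ fraction of the residents form about $1/\alpha$ small groups. Each group wants one title, at either library. Together the groups can join the less satisfied party and block the outcome, so an allocation with core error $\alpha$ must buy many of their titles. Each group has only about $\alpha^2n$ members, and a private mechanism cannot respond to far fewer than $1/\epsilon$ people. Section 8 turns this example into a lower bound.

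We show that this obstacle essentially determines the answer. Let $k$ be the largest number of goods that fit in the capacity. The thesis [1] describes two versions of the core, one that scales utilities and one that scales capacity. We call their additive relaxations the *$\alpha$-core* and the *endowment $\alpha$-core* (Definition 1). For $\epsilon\le1$ and constant success probability, our results are as follows.

1. **Main result.** A polynomial-time $(\epsilon,\delta)$-private mechanism finds a feasible allocation in the $\alpha$-core with
$$n=\tilde O\Big(\frac{\min\{m,k/\alpha\}}{\alpha\epsilon}\Big)$$
agents. Here $\tilde O$ hides logarithms of $m$, $1/\alpha$ and $1/\delta$. The allocation also nearly maximizes Nash welfare, in the sense of Lemma 3.
2. **Lower bound.** For unit sizes and $\delta\le\epsilon/128$, this number of agents is necessary up to logarithmic factors, provided that $m\ge C_0k$.
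3. **Pure privacy.** With $\delta=0$, unit sizes and unrestricted running time, the optimal number of agents for the $\alpha$-core is $\Theta\big(k\ln(m/k)/(\alpha^2\epsilon)\big)$ when $m\ge C_0k/\alpha^2$. For the endowment $\alpha$-core it is $\Theta\big(K\ln(m/K)/(\alpha\epsilon)\big)$ when $m\ge C_0K$, where $K=k+1/\alpha$.

Here $C_0$ is an absolute constant. The lower bounds assume $\alpha\le1/40$ and $n\ge4$, and all upper bounds allow arbitrary sizes. As a consequence, the $\alpha$-core error and the incentive to misreport can vanish together whenever $k\ln(em/k)=o(n)$. For $k=1$, this allows $m=2^{o(n)}$ goods.

We review earlier work in §2 and define the problem in §3. The algorithms appear in §4. We analyze their privacy in §5, their convergence in §6, and their feasibility and running time in §7. The lower bounds are in §8. Three lemmas are proved in Appendix A.

## 2 Related Works

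### 2.1 Private core allocation

Fain, Goel and Munagala [3] apply the exponential mechanism to the gradient condition of proportional fairness. They obtain an additive approximate core in the model without funding caps. Kananian [1] uses ADMM with Gaussian noise, and Kananian, Sujanani and Zahedi [2] develop this approach into an asymptotically truthful mechanism with an asymptotic core guarantee. These are the closest works to ours. Their error bounds grow polynomially with $m$, and we know of no earlier matching upper and lower bounds for the problem. Privacy has also been studied together with justified representation in committee elections [19, 20].

### 2.2 Participatory budgeting and core

Fain, Munagala and Shah [4] show that local optima of a smoothed Nash welfare lie in an additive approximation of the utility-scaled core. We use their potential, and the first half of Lemma 9 is their exchange argument.

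The endowment core is tied to Lindahl equilibrium [6]. When funding caps bind, the Nash solution can lie outside this core, and Kroer and Peters [5] give a different convex program that computes an equilibrium. Becker, Greger and Peters [7] and Skowron [8] obtain discrete core outcomes by adding and deleting goods under an entropy objective. The second half of Lemma 9 is a statement of that kind against fractional deviations. We prove it with a variant of the dual program of [5].

### 2.3 Differentially private optimization

Talwar, Thakurta and Zhang [10] make the Frank–Wolfe method private by selecting a vertex privately in each round. Composing over rounds would not give our rate. We instead use the accounting method of Gupta et al. [11], which charges an agent for her total marginal gain and was extended to continuous greedy in [12]. In our setting utilities both rise and fall, and Lemma 6 supplies the required bound.

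Our second algorithm uses binary-tree counters [13, 14], as Hsu et al. [15] did for ascending auctions. Our lower bounds use group privacy in the manner of packing arguments [16].

## 3 Problem Formulation

The capacity $c$ and the sizes $s_j>0$ are public. We assume $s_j\le c$, since a larger good can be replaced by the part of it that fits. The feasible allocations are
$$Z=\{z\in[0,1]^m: s^Tz\le c\}.$$
Let $k$ be the largest cardinality of a set of goods whose total size is at most $c$. Agent $i$ reports a nonzero vector $u_i\in\mathbb R^m_{\ge0}$ and has utility $u_i^Tz$. A mechanism is a randomized map from reports to $Z$.

**Definition 1 (Approximate core).** *Let $Y(\beta)$ be the set of allocations available to a $\beta$ fraction of the agents. A nonempty coalition $C$ $\alpha$-blocks $z$ if some $y\in Y(|C|/n)$ satisfies $u_i^Ty\ge u_i^Tz+\alpha$ for all $i\in C$, with at least one strict inequality. The allocations in $Z$ that no coalition $\alpha$-blocks form*

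- *the **$\alpha$-core**, if $Y(\beta)=\beta Z$ and utilities are scaled so that $\max_{z\in Z}u_i^Tz=1$;*
- *the **endowment $\alpha$-core**, if $Y(\beta)=\{y\in[0,1]^m:s^Ty\le\beta c\}$ and utilities are scaled so that $\max_j cu_{ij}/s_j=1$.*

The mechanism performs the scaling itself. We use the first scaling except when discussing the endowment core. Under it, $u_{ij}\le1$.

The first notion relaxes the blocking condition in [1, §3] and [4], which the Nash solution satisfies. The second is [1, Definition 4] with no multiplicative error. They coincide when every $s_j=c$, which is the model of [3].

**Definition 2 (Proportional fairness).** *An allocation $z\in Z$ is $\alpha$-proportionally fair ($\alpha$-PF) if*
$$\frac1n\sum_i\frac{u_i^Tw}{u_i^Tz+\alpha}\le1\qquad\text{for all }w\in Z.\tag{3.1}$$

**Lemma 3.** *An $\alpha$-PF allocation $z$ lies in the $\alpha$-core, and $\prod_i(u_i^Tz+\alpha)\ge\max_{w\in Z}\prod_iu_i^Tw$. If (3.1) holds with $a$ in place of $\alpha$ and with right side $1+\gamma$, then $z$ is $(a+\gamma(1+a))$-PF.*

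*Proof.* If $C$ blocks with $y=(|C|/n)w$, its members alone contribute more than $n$ to the sum in (3.1). The product bound is the AM–GM inequality. The last claim follows from $(1+\gamma)(u_i^Tz+a)\le u_i^Tz+a+\gamma(1+a)$. □

Throughout, $\epsilon\in(0,1]$ and $\alpha,\xi\in(0,1/2]$, where $\xi$ is the failure probability. Algorithm 1 also takes $\delta\in(0,1/2]$.

## 4 Algorithm

Algorithms 1 and 2 use the same Frank–Wolfe iteration. Given $a\le1/2$ and a step size $\eta\le a/4$, put $\ell=\ln(2/a)$ and $T=\lceil12\ell/\eta\rceil$. Then $\ell>1$ and $\eta T\le13\ell$. Starting from $z_0=0$, we choose a direction $w_t\in Z$ for each $t=0,\dots,T-1$ and set
$$z_{t+1}=(1-\eta)z_t+\eta w_t.\tag{4.1}$$
The direction should nearly maximize the linear score
$$S_t(w)=\frac1n\sum_i\frac{u_i^Tw}{u_i^Tz_t+a}.$$

Algorithm 1 samples the direction. To make sampling efficient, we round the sizes. Let $Q=\lceil m/a\rceil$, $s'_j=\lceil Qs_j/c\rceil$, and $Z'=\{z\in[0,1]^m:s'^Tz\le Q\}$. Every $z\in Z$ has $s'^Tz\le Q+m$, so
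$$Z'\subseteq Z\subseteq(1+a)Z'.\tag{4.2}$$

A *bundle* is a pair $(A,j)$, where $A$ is a set of goods with $s'(A)\le Q$ and $j$ is either $0$ or a good outside $A$. It represents the allocation that funds $A$ fully and, if $j\ne0$, funds the fraction $\min\{1,(Q-s'(A))/s'_j\}$ of good $j$. Let $W$ be the set of bundles. Every bundle lies in $Z'$, and every vertex of $Z'$ is a bundle. Since $|A|\le k$,
$$|W|\le(m+1)(em/k)^k,\qquad\ln|W|=O(k\ln(em/k)).\tag{4.3}$$
The same bound holds for the number of vertices of $Z$.

> **Algorithm 1 (Sampling).** Set $a=\alpha/5$, $\eta=a/4$ and $\tau=\epsilon/(840\ell+6\ln(1/\delta))$.
>
> 1. For $t=0,\dots,T-1$, draw $w_t\in W$ with probability proportional to $\exp(\tau naS_t(w))$, and apply (4.1).
> 2. Let $\sigma_t=\max_{w\in Z'}S_t(w)$. Draw $t\in\{0,\dots,T-1\}$ with probability proportional to $\exp(-\epsilon na\sigma_t/4)$, and output $z_t$.

Algorithm 2 is intended for small $m$. It tracks the share of each agent's utility that comes from each good:
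$$p_{ij}(t)=\frac{(z_{tj}+\eta)u_{ij}}{u_i^Tz_t+a},\qquad P_t=\sum_ip_i(t)\in\mathbb R^m.$$
For $t\ge1$, let $t^-$ be $t$ with its lowest nonzero binary digit set to zero.

> **Algorithm 2 (Counting).** Set $a=\alpha$, $\eta=a/(4m)$, $H=\lceil\log_2T\rceil$, $\nu=166H\ell/\epsilon$ and $\Gamma=2\nu(H+1+\ln(2mT/\xi))$. Let $\zeta_0,\dots,\zeta_{T-1}\in\mathbb R^m$ have independent Laplace entries of scale $\nu$.
>
> 1. For $t=0,\dots,T-1$:
>    - Set $\hat P_0=P_0+\zeta_0$ if $t=0$, and $\hat P_t=\hat P_{t^-}+P_t-P_{t^-}+\zeta_t$ otherwise.
>    - Let $w_t$ maximize $\hat S_t(w)=\frac1n\sum_jw_j(\hat P_{tj}+\Gamma)/(z_{tj}+\eta)$ over $Z$, with a fixed rule for ties. Apply (4.1).
> 2. Output the first $z_t$ with $\hat S_t(w_t)\le1$, or $0$ if there is none.

Our main mechanism runs whichever of these two algorithms has the smaller requirement in Theorem 10. This choice depends only on public parameters.

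Algorithm 3 takes exponential time and handles either core. Put $a=\alpha/3$ and define a public set $\mathcal N\subseteq Z$ of candidates:

- For the $\alpha$-core, $\mathcal N$ consists of all averages of $\lceil4/a\rceil$ vertices of $Z$, with repetition allowed.
- For the endowment core, cut good $j$ into $\lceil3s_j/(ac)\rceil$ equal pieces. Then $\mathcal N$ consists of the feasible allocations made of whole pieces.

> **Algorithm 3 (Selection).** Output $z\in\mathcal N$ with probability proportional to $\exp(-\epsilon q(z)/2)$, where
> $$q(z)=\sup_{\beta\in[0,1],\ y\in Y(\beta)}\Big(\big|\{i:u_i^Ty>u_i^Tz+a\}\big|-\beta n\Big).$$

## 5 Privacy

**Definition 4 (Differential privacy [18]).** *A mechanism $M$ is $(\epsilon,\delta)$-DP if $\mathbb P(M(u)\in O)\le e^\epsilon\,\mathbb P(M(u')\in O)+\delta$ for every event $O$ and all profiles $u,u'$ that differ in one agent's report.*

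**Lemma 5 (Exponential mechanism [9]).** *Draw one of $M$ options $o$ with probability proportional to $e^{\theta(o)}$. With probability at least $1-\gamma$, the result satisfies $\theta(o)\ge\max\theta-\ln(M/\gamma)$. If every score changes by at most $\kappa$, every probability changes by a factor of at most $e^{2\kappa}$.*

In a single round, an agent's term $u_i^Tw_t/(u_i^Tz_t+a)$ can be as large as $1/a$. A large term raises her utility, however, which reduces her later terms. The next lemma shows that her average term is bounded by a constant along *every* sequence of directions. Its proof is in Appendix A.1.

**Lemma 6.** *Let $x_0=0$ and $x_{t+1}=(1-\eta)x_t+\eta y_t$, where $y_t\in[0,1]$. For every $d\in[\eta,a]$,*
$$\sum_{t<T}\frac{\eta y_t}{x_t+d}\le28\ln(2/d).$$

**Theorem 7.** *Algorithm 1 is $(\epsilon,\delta)$-DP. Algorithms 2 and 3 are $(\epsilon,0)$-DP.*

*Proof.* Let two profiles differ in the report of agent $i$, which is $u_i$ in the first and $u_i'$ in the second.

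*Algorithm 1.* Define $X_t(w)=a\,u_i^Tw/(u_i^Tz_t+a)\in[0,1]$, and define $X'_t$ in the same way from $u_i'$. Since $a/\eta=4$, Lemma 6 gives, for every sequence of directions,
$$\sum_tX_t(w_t)\le112\ell,\qquad\sum_tX'_t(w_t)\le112\ell.\tag{5.1}$$
Let $\mathbb E_t$ denote expectation over the draw in round $t$ under the first profile, given the earlier draws. The log-likelihood ratio of the sequence under the two profiles is
$$\sum_t\Big(\tau(X_t-X'_t)(w_t)+\ln\mathbb E_te^{\tau(X'_t-X_t)}\Big)\le112\ell\tau+(e-1)\tau\sum_t\mathbb E_tX'_t.\tag{5.2}$$
Here we used $e^x\le1+(e-1)x$ on $[0,1]$.

We also have $e^{-x}\le1-(1-1/e)x$ on $[0,1]$. Therefore
$$\exp\sum_{r\le t}\Big((1-1/e)\,\mathbb E_rX'_r-X'_r(w_r)\Big)$$
is a supermartingale of mean at most $1$ under the first profile. By Markov's inequality and (5.1), with probability at least $1-\delta$,
$$(1-1/e)\sum_t\mathbb E_tX'_t\le112\ell+\ln(1/\delta).$$
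On this event, (5.2) is at most $\tau\big(112(1+e)\ell+e\ln(1/\delta)\big)\le\epsilon/2$.

For a fixed sequence, one report changes each $na\sigma_t$ by at most $1$. By Lemma 5, the final draw adds at most $\epsilon/2$ to the log-likelihood ratio. The total thus exceeds $\epsilon$ with probability at most $\delta$, which implies $(\epsilon,\delta)$-DP.

*Algorithm 2.* Fix the transcript $(\hat P_t)_{t<T}$. It determines all $z_t$, all $w_t$, and the output. Write $X=u_i^Tz_t+a$ and $X^+=u_i^Tz_{t+1}+a$. Since $u_{ij}\le1$ and $m\eta\le a$, we have $\|p_i(t)\|_1\le1$ for every $t$. Changing first the numerators and then the denominator of $p_i$ gives
$$\|p_i(t+1)-p_i(t)\|_1\le\frac{\eta\,u_i^T(w_t+z_t)}{X}+\frac{|X^+-X|}{X}\le2\eta\Big(1+\frac{u_i^Tw_t}{X}\Big).$$
By Lemma 6, these changes sum to at most $26\ell+56\ell=82\ell$.

The intervals $(t^-,t]$ have at most $H$ different lengths, and intervals of equal length are disjoint. Hence
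$$\|p_i(0)\|_1+\sum_{1\le t<T}\|p_i(t)-p_i(t^-)\|_1\le1+82H\ell.$$
The same bound holds for $u_i'$. The noise sequences that produce the fixed transcript under the two profiles therefore differ by at most $166H\ell=\epsilon\nu$ in $\ell_1$ norm. Their Laplace densities differ by a factor of at most $e^\epsilon$.

*Algorithm 3.* One report changes $q(z)$ by at most $1$, so Lemma 5 applies. □

## 6 Convergence

### 6.1 Preliminaries

The first lemma shows that the iteration cannot keep finding good directions for $T$ rounds. The second shows that Algorithm 3 always has a good candidate. Their proofs are in Appendices A.2 and A.3.

**Lemma 8.** *Let $D\subseteq Z$ be compact and convex, and suppose that it contains $0$ and all directions $w_t$. Let the numbers $e_t\ge0$ satisfy either $\max_te_t\le a/12$ or $\sum_{t<T}\eta e_t<a/2$. Then some $t<T$ has*
$$S_t(w_t)<\max\Big\{1,\max_{w\in D}S_t(w)\Big\}-e_t.$$

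**Lemma 9.** *For either core and every profile, some $z\in\mathcal N$ has the following property. There is no nonempty coalition $C$ with an allocation $y\in Y(|C|/n)$ such that $u_i^Ty>u_i^Tz+a$ for all $i\in C$.*

### 6.2 Convergence of Algorithms 1 and 2

**Theorem 10 (Main theorem).** *There is an absolute constant $C_1$ such that, with probability at least $1-\xi$, the output is $\alpha$-PF, and hence in the $\alpha$-core, in each of the following cases.*

*(a) Algorithm 1 is run with*
$$n\ge C_1\frac{\big(k\ln(em/k)+\ln\frac1{\alpha\xi}\big)\ln\frac1{\alpha\delta}}{\alpha^2\epsilon}.$$

*(b) Algorithm 2 is run with*
$$n\ge C_1\frac{m\ln^4\frac m{\alpha\xi}}{\alpha\epsilon}.$$

*Proof.* (a) By (4.3) and the assumption on $n$,
$$\frac{\ln(2T|W|/\xi)}{\tau na}\le\frac a{12}.$$
Lemma 5 and a union bound show that, with probability at least $1-\xi/2$, every round has $S_t(w_t)\ge\sigma_t-a/12$. On this event, Lemma 8 with $D=Z'$ and $e_t=a/12$ implies that some $\sigma_t$ is at most $1$.

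With further failure probability at most $\xi/2$, the selected round satisfies
$$\sigma_t\le1+\frac{4\ln(2T/\xi)}{\epsilon na}\le1+a.$$
By (4.2), $S_t(w)\le(1+a)^2\le1+3a$ for all $w\in Z$. Since $a+3a(1+a)\le5a=\alpha$, Lemma 3 shows that $z_t$ is $\alpha$-PF.

(b) Each entry of $\hat P_t-P_t$ is a sum of at most $H+1$ independent Laplace variables, whose indices are fixed in advance. Each such variable $\zeta$ has $\mathbb Ee^{\zeta/(2\nu)}=4/3<e$. Thus
$$\mathbb P\big(|\hat P_{tj}-P_{tj}|>\Gamma\big)\le2e^{H+1-\Gamma/(2\nu)}=\frac{\xi}{mT}.$$
With probability at least $1-\xi$, all these errors are at most $\Gamma$. Because $S_t(w)=\frac1n\sum_jw_jP_{tj}/(z_{tj}+\eta)$, we then have, for all $w\in Z$,
$$S_t(w)\le\hat S_t(w)\le S_t(w)+\frac{2\Gamma}n\sum_j\frac{w_j}{z_{tj}+\eta}.\tag{6.1}$$

Let $e_t$ be the last term of (6.1) at $w=w_t$. Applying Lemma 6 to each coordinate with $d=\eta$ gives
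$$\sum_t\eta e_t\le\frac{56m\Gamma\ln(2/\eta)}n<\frac a2.$$
The last inequality follows from $\Gamma=O(\epsilon^{-1}\ln^3\frac m{\alpha\xi})$ and the assumption on $n$.

If $\hat S_t(w_t)>1$ in every round, then (6.1) gives $S_t(w_t)\ge\max\{1,\max_ZS_t\}-e_t$ in every round. This contradicts Lemma 8. Hence the output $z_t$ satisfies $\max_ZS_t\le\hat S_t(w_t)\le1$, so it is $\alpha$-PF. □

**Corollary 11.** *Suppose that $k\ln(em/k)=o(n)$. There is a choice $\epsilon=\delta=\xi=\alpha\to0$ for which Algorithm 1 outputs an $\alpha$-core allocation with probability at least $1-\alpha$, and no agent can gain more than $3\alpha$ in expected utility by misreporting.*

*Proof.* With this choice, the condition of Theorem 10(a) holds once $n/(k\ln(em/k))$ exceeds a constant times $\alpha^{-3}\ln^2(1/\alpha)$. Utilities lie in $[0,1]$, so privacy bounds the expected gain by $e^\epsilon-1+\delta\le3\alpha$, as in [9]. □

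### 6.3 Accuracy of Algorithm 3

**Theorem 12.** *If $n>6\ln(|\mathcal N|/\xi)/(\alpha\epsilon)$, Algorithm 3 outputs an allocation in the chosen core, with error $\alpha$, with probability at least $1-\xi$. Moreover:*

*(a) for the $\alpha$-core, $\ln|\mathcal N|=O\big((k/\alpha)\ln(em/k)\big)$;*

*(b) for the endowment $\alpha$-core, $\ln|\mathcal N|=O\big(K\ln(2+m/K)\big)$, where $K=k+1/\alpha$.*

*Proof.* In both models, the sets $Y(\beta)$ increase with $\beta$, and $(\beta'/\beta)Y(\beta)\subseteq Y(\beta')$ for $\beta'\le\beta$. Also, $u_i^Ty\le\beta$ for every $y\in Y(\beta)$.

The candidate of Lemma 9 has $q\le0$, since otherwise the agents counted in $q$ would form a coalition excluded by that lemma. By Lemma 5, with probability at least $1-\xi$ the output $z$ has
$$q(z)\le\frac2\epsilon\ln\frac{|\mathcal N|}\xi<an.$$

Suppose that $C$ $\alpha$-blocks this $z$ with $y$, and put $\beta=|C|/n$. Then $\beta\ge u_i^Ty\ge3a$ for $i\in C$. The allocation $(1-a/\beta)y$ lies in $Y(\beta-a)$ and gives each member at least $u_i^Ty-a>u_i^Tz+a$. Thus $q(z)\ge|C|-(\beta-a)n=an$, a contradiction.

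The bound in (a) follows from (4.3). For (b), a candidate contains at most $k$ goods that were not cut. Every other piece has size greater than $ac/6$. A candidate therefore has at most $K'=k+\lceil6/a\rceil$ pieces, and $|\mathcal N|\le\binom{m+K'}{K'}$. □

## 7 Feasibility

We count arithmetic operations on real numbers, including exponentials and exact random draws.

**Theorem 13.** *All three algorithms output an allocation in $Z$ with probability $1$. Algorithms 1 and 2 use a number of operations polynomial in $n$, $m$ and $1/\alpha$.*

*Proof.* Every $z_t$ is a convex combination of $0$ and points of $Z$, and $\mathcal N\subseteq Z$. The number of rounds is polynomial. Scaling the utilities and maximizing a linear score are fractional knapsack problems.

It remains to sample a bundle $w$ with probability proportional to $e^{\theta^Tw}$, for a given vector $\theta$. We use dynamic programming over the rounded sizes, as in [17]. For $j\in\{0,\dots,m\}$, let $F_j(r,d)$ be the sum of $e^{\theta(A)}$ over the sets $A\subseteq\{1,\dots,r\}\setminus\{j\}$ with $s'(A)=d$. Then $F_j(0,d)=\mathbf 1[d=0]$, and
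$$F_j(r,d)=F_j(r-1,d)+\mathbf 1[r\ne j]\,e^{\theta_r}F_j(r-1,d-s'_r).$$
Draw a pair $(j,d)$ with $0\le d\le Q$ with probability proportional to
$$F_j(m,d)\exp\big(\theta_j\min\{1,(Q-d)/s'_j\}\big),$$
where the exponential factor is $1$ for $j=0$. Then draw $A$ by tracing the recurrence backward. This takes $O(m^2Q)$ operations. □

## 8 Lower Bounds

**Theorem 14.** *There are absolute constants $c_0,C_0>0$ with the following property. Let all sizes be $1$, and let $c=k$, $n\ge4$, $\alpha\le1/40$ and $\epsilon\le1$. Suppose that an $(\epsilon,\delta)$-DP mechanism outputs an allocation in the chosen core with probability at least $1/2$ on every profile.*

*(a) For the $\alpha$-core, put $K=\min\{m,k/\alpha\}$. If $m\ge C_0k$ and $0\le\delta\le\epsilon/128$, then*
$$n\ge c_0\frac K{\alpha\epsilon}\ln\min\Big\{\frac{em}K,\frac\epsilon\delta\Big\}.$$

*(b) For the endowment $\alpha$-core, put $K=k+1/\alpha$. If $m\ge C_0K$ and $\delta=0$, then*
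$$n\ge c_0\frac K{\alpha\epsilon}\ln\frac mK.$$

*Proof.* Take $C_0=2^{25}$. We use the following parameters, with $L=\min\{L_0,n\}$.

| Case | $L_0$ | $b$ | $\omega$ | $\mu$ |
|---|---|---|---|---|
| (a) | $\lfloor\min\{k/(9\alpha),\,m/2^{14}\}\rfloor$ | $1$ | $1/2$ | $\frac12\min\{1,k/L\}$ |
| (b) | $\lfloor1/(5\alpha)\rfloor$ | $\lceil k/(2L)\rceil$ | $1/k$ | $k/(2L)$ |

In both cases, $L\ge4$, $L\mu\le k/2$ and $\omega\mu/2>\alpha$. In case (a) we also have $L_0\ge k$.

Put $h=\lceil9\alpha n/L\rceil$. If $h\ge2$, then $L\ne n$ and $Lh<18\alpha n$. Therefore $Lh\le n$ in all cases, and
$$h\ge2\quad\Longrightarrow\quad L=L_0\ \text{ and }\ n>\frac{L_0h}{18\alpha}.\tag{8.1}$$

*The instance.* Form two *sides* of $\lfloor m/2\rfloor$ goods each, indexed by the same set of labels. For an allocation $z$ and a set $F$ of labels, let $x(F)$ be the total amount allocated to those labels on both sides. Choose $Lb$ disjoint blocks of
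$$r=\lfloor m/(2Lb)\rfloor\ge m/(4Lb)$$
labels each.

There are $L$ *groups* of $h$ agents. Group $g$ owns $b$ of the blocks. Its secret set $F_g$ contains one independent, uniformly random label from each of them, and its members have utility $\omega x(F_g)$. The other agents are divided as evenly as possible into two *parties*, one for each side. A party member values each good on her side at $1/k$ and all other goods at $0$.

These utilities are scaled as Definition 1 requires, with one exception. In case (a) with $k=1$, the groups' utilities must be doubled, which only increases their gains below.

*A core allocation serves many groups.* Call group $g$ *served* if $x(F_g)\ge\mu/2$. Suppose that $z$ serves at most $L/4$ groups. Choose a side that receives at most $k/2$ in total. Its party and the unserved groups form a coalition whose share is
$$\beta\ge\frac{(n-Lh-1)/2+3Lh/4}n\ge\frac12+\frac{Lh}{8n}>\frac12+\alpha.$$

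On the chosen side, spread an amount $\mu$ evenly over the secret labels of each unserved group. This uses at most $k/2$ in total. Every coordinate is at most $\beta$ in case (a) and at most $1$ in case (b). The side has at least $k$ goods, so we can raise its coordinates within these limits until the total is $\beta k$.

The resulting allocation lies in $Y(\beta)$. Each party member gains at least $\beta-1/2>\alpha$, and each group member gains more than $\omega\mu/2>\alpha$. Hence $z$ is blocked.

*Serving a group reveals its secret.* Call a group *light* if its blocks receive at most $8k/L$ in total. At most $L/8$ groups are not light, so a core allocation has at least $L/8$ groups that are both light and served. It follows that some fixed group $g$ is light and served with probability at least $1/16$, over the secrets and the mechanism.

Now let the members of $g$ report an independent copy of $F_g$. Let $\pi$ be the probability that the new output makes $g$ light and satisfies $x(F_g)\ge\mu/2$ for the original $F_g$. For fixed secrets, the two profiles differ in at most $h$ reports. Applying Definition 4 $h$ times and averaging gives
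$$\frac1{16}\le e^{h\epsilon}\pi+\delta\,\frac{e^{h\epsilon}-1}{e^\epsilon-1}\le e^{h\epsilon}\Big(\pi+\frac\delta\epsilon\Big).\tag{8.2}$$
The new output is independent of $F_g$. Given any output for which $g$ is light, $x(F_g)$ is a sum of $b$ independent variables in $[0,2]$, and its mean is at most $8k/(Lr)$.

*Case (a).* Markov's inequality gives
$$\pi\le\frac{16k}{Lr\mu}=\frac{32\max\{k,L\}}{Lr}\le\frac{128L_0}m.$$
By (8.2),
$$e^{h\epsilon}\ge\min\Big\{\frac m{2^{12}L_0},\frac\epsilon{32\delta}\Big\}\ge4.$$
In particular, $h\ge2$. Since $L_0=\Theta(K)$, the claim follows from (8.1).

*Case (b).* Markov's inequality gives $\pi\le32/r$. The multiplicative Chernoff bound, applied to $x(F_g)/2$, gives $\pi\le(32e/r)^{k/(8L)}$. Since $Lb\le k/2+L\le K$, we have $r\ge m/(4K)$. Using (8.2) and $m/K\ge2^{25}$,
$$h\epsilon\ge\max\Big\{1,\frac k{8L}\Big\}\ln\frac m{128eK}-\ln16\ge\frac12\max\Big\{1,\frac k{8L}\Big\}\ln\frac mK>1.$$
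Thus $h\ge2$, and (8.1) gives $n>\max\{L_0,k/8\}\ln(m/K)/(36\alpha\epsilon)$. The maximum is $\Theta(K)$. □

Theorem 14(a) matches Theorem 10 up to logarithmic factors. When $\delta=0$ and $m\ge C_0k/\alpha^2$, we have $\ln(em/K)\ge\frac12\ln(m/k)$, so it matches Theorem 12(a) up to a constant factor. Theorem 14(b) likewise matches Theorem 12(b). We leave open whether the two bounds of Theorem 12 can be attained in polynomial time.

## References

[1] P. Kananian. *Private Allocation of Public Goods.* MASc thesis, University of Waterloo, 2022.

[2] P. Kananian, A. Sujanani, and S. M. Zahedi. Asymptotically fair and truthful allocation of public goods. *JAIR*, doi:10.1613/jair.1.19414. arXiv:2404.15996.

[3] B. Fain, A. Goel, and K. Munagala. The core of the participatory budgeting problem. In *WINE*, 2016.

[4] B. Fain, K. Munagala, and N. Shah. Fair allocation of indivisible public goods. In *EC*, 2018.

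[5] C. Kroer and D. Peters. Computing Lindahl equilibrium for public goods with and without funding caps. *Journal of the ACM*, 2026. arXiv:2503.16414.

[6] D. K. Foley. Lindahl's solution and the core of an economy with public goods. *Econometrica*, 38(1):66–72, 1970.

[7] P. Becker, M. Greger, and D. Peters. Existence of the core in approval-based committee elections. arXiv:2609.11912, 2026.

[8] P. Skowron. Core up-to-one for participatory budgeting with additive utilities. arXiv:2609.15928, 2026.

[9] F. McSherry and K. Talwar. Mechanism design via differential privacy. In *FOCS*, 2007.

[10] K. Talwar, A. Thakurta, and L. Zhang. Nearly optimal private LASSO. In *NIPS*, 2015.

[11] A. Gupta, K. Ligett, F. McSherry, A. Roth, and K. Talwar. Differentially private combinatorial optimization. In *SODA*, 2010.

[12] A. Chaturvedi, H. Nguyen, and L. Zakynthinou. Differentially private decomposable submodular maximization. arXiv:2005.14717, 2020.

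[13] C. Dwork, M. Naor, T. Pitassi, and G. Rothblum. Differential privacy under continual observation. In *STOC*, 2010.

[14] T.-H. H. Chan, E. Shi, and D. Song. Private and continual release of statistics. *ACM Transactions on Information and System Security*, 14(3), 2011.

[15] J. Hsu, Z. Huang, A. Roth, T. Roughgarden, and Z. S. Wu. Private matchings and allocations. In *STOC*, 2014.

[16] M. Hardt and K. Talwar. On the geometry of differential privacy. In *STOC*, 2010.

[17] M. Dyer. Approximate counting by dynamic programming. In *STOC*, 2003.

[18] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.

[19] Z. Li, Z. Guo, L. Xia, Y. Cao, and H. Wang. Differentially private approval-based committee voting. arXiv:2401.10122, 2024.

[20] G. Kehne, U. Schmidt-Kraepelin, and K. Sornat. Robust committee voting, or the other side of representation. arXiv:2506.18643, 2025.

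## Appendix A: Lemmas

### A.1 Proof of Lemma 6

Put $X_t=x_t+d$ and $r_t=\eta y_t/X_t\in[0,1]$. Then
$$X_{t+1}\ge(1-\eta)X_t+\eta y_t\ge(1-\eta)(1+r_t)X_t.$$
We have $\ln(1+r)\ge2r/3$ on $[0,1]$. We also have $-\ln(1-\eta)\le8\eta/7$, because $\eta\le1/8$. Taking logarithms and summing gives
$$\sum_{t<T}r_t\le\frac32\Big(\ln\frac{X_T}{X_0}+\frac87\eta T\Big)\le28\ln\frac2d,$$
since $X_T/X_0\le2/d$ and $\eta T\le13\ell\le13\ln(2/d)$. □

### A.2 Proof of Lemma 8

Define
$$f(z)=\frac1n\sum_i\ln(u_i^Tz+a-\eta),\qquad R_t=\frac1n\sum_i\frac a{u_i^Tz_t+a}\ge\frac{2a}3.$$
Let $z^*$ maximize $f$ over $D$. Put $\Delta_t=f(z^*)-f(z_t)+a$ and $\bar\sigma_t=\max\{1,\max_DS_t\}$. Since $z_t\in D$, we always have $\Delta_t\ge a$.

We first bound the progress in one round. Fix an agent, and write $U=u_i^Tz_t$, $V=u_i^Tw_t$ and $X=U+a-\eta$. After the step, $X$ becomes $X^+=X+\eta(V-U)$, which lies in $[U+a/2,\,U+a]$. Therefore
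$$\ln\frac{X^+}X\ge\frac{\eta(V-U)}{X^+}\ge\eta\Big(\frac V{U+a}-\frac U{U+a/2}\Big).\tag{A.1}$$
Since $U/(U+a/2)\le1-a/(2(U+a))$, averaging over the agents gives
$$f(z_{t+1})-f(z_t)\ge\eta\big(S_t(w_t)-1+R_t/2\big).\tag{A.2}$$

We next bound the remaining gap. With $U^*=u_i^Tz^*$,
$$\ln\frac{U^*+a-\eta}X\le\ln\frac{U^*+a}{U+a}+\frac\eta X\le\frac{U^*+a}{U+a}-1+\frac a{3(U+a)}.$$
Averaging and using $a\le3R_t/2$ gives
$$\Delta_t\le\bar\sigma_t-1+3R_t\le6\big(\bar\sigma_t-1+R_t/2\big).\tag{A.3}$$

Suppose that $S_t(w_t)\ge\bar\sigma_t-e_t$ for all $t<T$. By (A.2) and (A.3), $\Delta_{t+1}\le(1-\eta/6)\Delta_t+\eta e_t$. Also, $\Delta_0\le1/(a-\eta)+a\le2/a$ and $(1-\eta/6)^T\le e^{-2\ell}=a^2/4$. Under either assumption on the numbers $e_t$,
$$\Delta_T\le\frac a2+\sum_{t<T}\eta(1-\eta/6)^{T-1-t}e_t<a.$$
This contradicts $\Delta_T\ge a$. □

### A.3 Proof of Lemma 9

**The $\alpha$-core.** We follow the exchange argument of [4]. Put $J=\lceil4/a\rceil$ and $\eta=1/J$. Choose vertices $v_1,\dots,v_J$ of $Z$ whose average $z$ maximizes the function $f$ of Appendix A.2. Replacing $v_d$ by any vertex $w$ cannot increase $f$. The calculation in (A.1), with $X^+=X+\eta\,u_i^T(w-v_d)$, gives
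$$\sum_i\frac{u_i^Tw}{u_i^Tz+a}\le\sum_i\frac{u_i^Tv_d}{u_i^Tz+a/2}.$$
The average of the right side over $d$ is at most $n$. Thus $z$ is $a$-PF, and Lemma 3 applies.

**The endowment core.** Rescale so that $c=1$, and put $\eta=a/3$. A piece $g$ of good $j$ has size $x_g\le\eta$. Agent $i$ values it at $v_{ig}=u_{ij}/s_j\le1$ per unit of size.

For $\lambda\in\mathbb R^n_{>0}$, let $G_g(\lambda)=\frac1n\sum_i\lambda_iv_{ig}$. Let $\psi(G)=G$ for $G\le1$ and $\psi(G)=1+\ln G$ for $G\ge1$. For a set $E$ of pieces and $\rho>0$, define
$$F_{E,\rho}(\lambda)=\frac1n\sum_i(\rho\lambda_i-\ln\lambda_i)+\sum_{g\in E}x_g\psi(G_g(\lambda)).$$

The function $s\mapsto\psi(e^s)$ is convex and increasing. Unless $G_g$ is identically zero, $\ln G_g$ is convex in $\ln\lambda$. Hence $F_{E,\rho}$ is differentiable, strictly convex and coercive in $\ln\lambda$. Its minimizer $\lambda(E,\rho)$ is the unique solution of
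$$\lambda_i=\Big(\rho+\sum_{g\in E}x_gv_{ig}\psi'(G_g(\lambda))\Big)^{-1}\qquad\text{for all }i.\tag{A.4}$$

Call the right side $\Lambda_{E,\rho}(\lambda)_i$. The map $\Lambda_{E,\rho}$ is continuous, bounded and coordinatewise nondecreasing. For $g\notin E$, we have $\Lambda_{E,\rho+\eta}\le\Lambda_{E+g,\rho}$, because $x_gv_{ig}\psi'\le\eta$. Iterating $\Lambda_{E+g,\rho}$ from $\lambda(E,\rho+\eta)$ therefore gives a nondecreasing sequence that converges to the fixed point of $\Lambda_{E+g,\rho}$. This proves
$$\lambda(E,\rho+\eta)\le\lambda(E+g,\rho).\tag{A.5}$$

Let $\Phi(E)=\min_\lambda F_{E,2\eta}(\lambda)$. For $g\notin E$, evaluating each of the two objectives at the other's minimizer gives
$$x_g\psi\big(G_g(\lambda(E+g,2\eta))\big)\le\Phi(E+g)-\Phi(E)\le x_g\psi\big(G_g(\lambda(E,2\eta))\big).\tag{A.6}$$

Now choose $E$ to maximize $\Phi(E)-\sum_{g\in E}x_g$ over all sets of pieces. Neither adding nor deleting a piece improves this objective. By (A.5) and (A.6),
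$$G_g(\lambda(E,3\eta))\le G_g(\lambda(E+g,2\eta))\le1\qquad(g\notin E),\tag{A.7}$$
$$G_g(\lambda(E,\eta))\ge G_g(\lambda(E-g,2\eta))\ge1\qquad(g\in E).\tag{A.8}$$

Let $z$ fund exactly the pieces in $E$. At $\lambda=\lambda(E,\eta)$, clear the denominator in (A.4) and average over $i$. Since $G\psi'(G)=\min\{G,1\}$, (A.8) gives
$$1\ge\sum_{g\in E}x_gG_g\psi'(G_g)=\sum_{g\in E}x_g.$$
Hence $z$ is feasible and belongs to $\mathcal N$.

Finally, take $\lambda=\lambda(E,3\eta)$ and define prices $p_{ig}=\lambda_iv_{ig}\psi'(G_g(\lambda))$. They have three properties:

- $\sum_ip_{ig}\le n$ for every piece $g$.
- $p_{ig}\le\lambda_iv_{ig}$, with equality for $g\notin E$ by (A.7).
- $\sum_{g\in E}p_{ig}x_g=1-a\lambda_i$, by (A.4).

Suppose that $y\in Y(|C|/n)$ gives every member of a nonempty coalition $C$ a gain greater than $a$. Let $y_g\in[0,x_g]$ be the capacity that $y$ spends on piece $g$. For $i\in C$,
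$$\sum_gp_{ig}y_g-(1-a\lambda_i)=\sum_{g\notin E}p_{ig}y_g-\sum_{g\in E}p_{ig}(x_g-y_g)\ge\lambda_i\,u_i^T(y-z)>a\lambda_i.$$
Thus $\sum_gp_{ig}y_g>1$ for every $i\in C$. Summing over $C$ gives $|C|<n\sum_gy_g\le|C|$, a contradiction. □
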